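# The Quasi-Polynomial Complexity of Bayesian Partition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition model lets several states of a variable $x$ share one multinomial distribution for a response $y$. Bayesian learning requires a sum over all partitions, and known algorithms with guarantees take time exponential in the number of states or in the number of levels. We determine the complexity of this sum under the uniform prior on partitions. For a binary response, $m$ records, and any number of levels up to $m$, a deterministic algorithm computes the marginal likelihood to relative error $\varepsilon$ in time $2^{O(\log^3(m/\varepsilon))}$. The posterior can be sampled within the same bound, and the approximation scheme extends to Dirichlet process mixtures of binomials. The exponent 3 is optimal: under the exponential time hypothesis, time $2^{o(\log^3 m/(\log\log m)^2)}$ does not suffice even for a very crude approximation. Exact evaluation for a binary response is #P-hard. With three or more response categories, crude approximation is NP-hard.

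## 1. Introduction

A conditional probability table with many rows is hard to estimate from limited data. One remedy is to let rows share parameters, as in the decision trees of Friedman and Goldszmidt (1996) and the decision graphs of Chickering et al. (1997). Since the right grouping is unknown, a Bayesian treatment averages over groupings. Golinelli et al. (1999) do this by Markov chain Monte Carlo, without a bound on the error.

Koivisto and Sood (2005) asked when the average can be computed efficiently and with no uncertainty about its quality. Their *partition model* maps the $q$ states of $x$ to $\ell$ levels, each carrying a distribution on the $r$ states of $y$. For $m$ records they gave two exact algorithms, with running times of roughly $m^{(\ell-1)r}$ and $\ell 3^q$. This left open the case of many states and many levels.

Later work improved the exponential bounds. Fast subset convolution (Björklund et al., 2007) replaces $3^q$ by $2^q$, up to polynomial factors; see Kohonen and Corander (2016) and the related work of Greenberg et al. (2018). Lin et al. (2009) integrate small discrete mixtures exactly. Mou et al. (2019) prove polynomial mixing for a power posterior of a two-component Gaussian mixture. On the negative side, Maennel (2020) reduces the permanent to exact inference in a topic model with a growing vocabulary. We know of no earlier worst-case guarantee for partition models that avoids exponential dependence on both $q$ and $\ell$, even for binary $y$ and with approximation allowed.

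We show that for binary $y$ the cost of approximate averaging is $2^{(\log m)^{3+o(1)}}$. The upper bound is unconditional, and the lower bound assumes the exponential time hypothesis. Thus exponential time can be avoided on every data set, but polynomial time cannot be reached. Asking for the exact value, or allowing a third response category, makes the problem NP-hard.

The exponent reflects the unequal numbers of records in the rows of a table. In a penetrance table, for example, a common genotype determines its risk accurately, while a rare genotype is compatible with a wide range of risks. Arrange the levels by risk and cut the list anywhere. The two sides interact at about $\log m$ resolutions. At each resolution about $\log m$ moments matter, and each moment is needed to about $\log m$ bits. Our algorithm keeps this much information. Our lower bound shows that a data set can use nearly all of it.

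Several ingredients come from elsewhere. Moment matching is a standard way to bound the entropy of mixtures (Ghosal & van der Vaart, 2001). Expansions on geometrically graded intervals underlie the fast Laplace transform of Rokhlin (1988). Merging nearly equivalent states is familiar from approximate counting (Gopalan et al., 2011), and pairing a forward with a backward automaton goes back to Schützenberger (1961). The layout of our main reduction was suggested by lower bounds in the hyperbolic plane (Kisfaludi-Bak, 2020). The result for three categories is an analogue of the hardness of planar $k$-means (Mahajan et al., 2012).

Section 2 defines the model and Section 3 states the results. Section 4 gives the algorithm. Section 5 shows how data can encode equations, and Section 6 uses this to prove the main lower bound. Section 7 treats exact evaluation, and Section 8 concludes.

## 2. Preliminaries

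The data $(\mathbf x,\mathbf y)$ consist of $m$ records in $\{1,\dots,q\}\times\{1,\dots,r\}$, of which $N_{jk}$ equal $(j,k)$. For a probability vector $\theta$, the likelihood of state $j$ is
$$K_j(\theta)=\prod_{k=1}^r\theta_k^{N_{jk}}.$$

A *partition* is a map $L:\{1,\dots,q\}\to\{1,\dots,\ell\}$. It has the uniform prior. Independently of $L$, the level parameters $\lambda_1,\dots,\lambda_\ell$ are independent Dirichlet$(\alpha_1,\dots,\alpha_r)$ vectors. The marginal likelihood is
$$p(\mathbf y\mid\mathbf x)=\ell^{-q}\sum_L \mathbb E\prod_{j=1}^qK_j(\lambda_{L(j)})=\ell^{-q}\,\mathbb E\prod_{j=1}^q\sum_{h=1}^\ell K_j(\lambda_h).\tag{1}$$
The posterior probability of $L$ is proportional to its term in the first sum. States without records do not affect (1), so we discard them and have $q\le m$.

We call the case $\alpha_1=\dots=\alpha_r=1$ the *standard model*. It is the model used in the experiments of Koivisto and Sood (2005).

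The exponential time hypothesis (ETH) implies that 3-SAT formulas of size $n$ cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001). By the usual linear-size reduction, the same holds for *positive 1-in-3-SAT* with at most $n$ variables and $n$ clauses. In that problem each clause requires exactly one of three variables to be true. Randomized ETH is the corresponding hypothesis for bounded-error algorithms.

## 3. Main Results

**Theorem 3.1** *Let $r=2$ and $0<\varepsilon<1/2$, and fix rational $\alpha_1,\alpha_2>0$. A deterministic algorithm computes $p(\mathbf y\mid\mathbf x)$ within a factor $e^{\pm\varepsilon}$ in time*
$$2^{O(\log^3(m\ell/\varepsilon))}.$$
*In the same time, a randomized algorithm draws a partition whose distribution is within total variation distance $\varepsilon$ of the posterior.*

Bayes factors and predictive probabilities are ratios of marginal likelihoods, so they inherit this guarantee.

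The lower bounds apply to much weaker tasks. Fix any $0<\delta<1$. A *crude estimate* is a number within $m^{1-\delta}$ of $\ln p(\mathbf y\mid\mathbf x)$. A *crude sample* is a partition whose distribution is within total variation distance $1/4$ of the posterior.

**Theorem 3.2** *Consider the standard model with $r=2$ and $\ell\le m$. Under ETH, no deterministic algorithm computes a crude estimate in time*
$$2^{o(\log^3m/(\log\log m)^2)}.$$
*Under randomized ETH, no randomized algorithm produces a crude estimate or a crude sample in that time.*

**Theorem 3.3** *In the standard model with any fixed $r\ge3$, computing a crude estimate is NP-hard. Crude samples cannot be produced in polynomial time unless* NP = RP.

**Theorem 3.4** *In the standard model with $r=2$, computing $p(\mathbf y\mid\mathbf x)$ exactly is #P-hard.*

Hardness is under polynomial-time Turing reductions, with the records listed explicitly.

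## 4. A Quasi-Polynomial Algorithm

In this section $r=2$, and we identify a probability vector with its first coordinate. The algorithm sweeps over the possible parameter values in increasing order.

### 4.1. Discretizing the Parameters

Let $0<u_1<\dots<u_m<1$ and $\pi_1,\dots,\pi_m>0$ be the nodes and weights of the $m$-point Gauss quadrature rule for the Beta$(\alpha_1,\alpha_2)$ distribution. The rule is exact for polynomials of degree at most $m$. Hence no term of the sum over $L$ in (1) changes if each $\lambda_h$ instead takes the value $u_g$ with probability $\pi_g$.

Let $z_g$ count the levels placed at $u_g$. Then $p(\mathbf y\mid\mathbf x)=\sum_z w(z)$, where $z$ ranges over nonnegative integer vectors with total $\ell$, and
$$w(z)=C\prod_{g=1}^m\varphi_g(z_g)\prod_{j=1}^q\sum_{g=1}^m z_gK_j(u_g),\qquad C=\frac{\ell!}{\ell^q},\quad \varphi_g(i)=\frac{\pi_g^i}{i!}.\tag{2}$$

The nodes are simple roots of a Jacobi polynomial with rational coefficients, and the weights are rational functions of the nodes. So $u_g$, $1-u_g$ and $\pi_g$ can be computed in polynomial time to relative error $\varepsilon/(100(m+\ell))$. Each $w(z)$ is a polynomial of degree $m+\ell$ in these numbers with nonnegative coefficients, so rounding changes it by a factor within $e^{\pm\varepsilon/50}$. From now on we use rounded values and exact rational arithmetic.

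### 4.2. Information Across a Cut

For a multiset $\nu$ of parameter values, write $K(\nu)=\sum_{\theta\in\nu}K(\theta)$. The next lemma bounds the number of multisets that can be told apart by states lying to their right.

**Lemma 4.1** *Let $0<u<1$ and $0<\xi<1/2$. Let $\mathcal K$ consist of the functions $K(\theta)=\theta^a(1-\theta)^b$ with integers $a,b\ge0$ such that $1\le a+b\le m$ and $a/(a+b)\ge u$. The multisets of at most $\ell$ points of $(0,u]$ that contain $u$ can be divided into $2^{O(\log^3(m\ell/\xi))}$ classes so that*
$$K(\nu)\le(1+\xi)K(\nu')$$
*for all $\nu,\nu'$ in the same class and all $K\in\mathcal K$.*

**Proof:** Put $f=K/K(u)$. Since $f(\nu')\ge1$, it suffices to obtain $|f(\nu)-f(\nu')|\le\xi$.

We first show that $|f|\le1$ on the rhombus
$$\Omega=\{\zeta\in\mathbb C:\ |\arg\zeta|\le\pi/8,\ |\arg(u-\zeta)|\le\pi/8\}.$$
Let $n=b/(1-u)$ and $s=a-nu\ge0$. Then $f(\zeta)=(\zeta/u)^se^{-nI(\zeta)}$, where
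$$I(\zeta)=u\ln\frac u\zeta+(1-u)\ln\frac{1-u}{1-\zeta}=\int_0^1\frac{\tau(u-\zeta)^2}{\zeta_\tau(1-\zeta_\tau)}\,d\tau,\qquad \zeta_\tau=u+\tau(\zeta-u).$$
On $\Omega$, each of $u-\zeta$, $\zeta_\tau$ and $1-\zeta_\tau$ has argument at most $\pi/8$ in absolute value. The integrand therefore has nonnegative real part. Also $|\zeta|\le u$, so $|f(\zeta)|\le1$.

Next let $\eta=\xi/(12m\ell)$. We have $a\ge1$ and $(1-u)^{-b}\le e^{bu/(1-u)}\le e^a$. For $\theta\le\eta u$ this gives $f(\theta)\le(e\eta)^a\le3\eta$. For $(1-\eta)u\le\theta\le u$ we have $1\ge f(\theta)\ge(1-\eta)^a\ge1-m\eta$. On these two end intervals, replacing $f$ by 0 and by 1 respectively causes an error of at most $\xi/(4\ell)$.

The rest of $(0,u]$ is covered by $O(\log(1/\eta))$ intervals $[c-\rho_c/2,c+\rho_c/2]$, where $\rho_c=\min\{c,u-c\}/3$. Assign each point to one such interval. As $\sin(\pi/8)>1/3$, the disc of radius $\rho_c$ about $c$ lies in $\Omega$. By Cauchy's estimate, the expansion of $f$ in powers of $(\theta-c)/\rho_c$ has coefficients of modulus at most 1. Its first $O(\log(\ell/\xi))$ terms thus approximate $f$ on the interval within $\xi/(4\ell)$.

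Consequently $f(\nu)$ is within $\xi/4$ of a linear form, with coefficients in $[-1,1]$, in $T=O(\log^2(m\ell/\xi))$ statistics of $\nu$. These are the power sums of $(\theta-c)/\rho_c$ over each interval, and the number of points in the right end interval. They lie in $[-\ell,\ell]$ and do not depend on $K$. Classify $\nu$ by rounding each statistic down to a multiple of $\xi/(2T)$. This gives $O(\ell T/\xi)^T$ classes, and within a class $f(\nu)$ varies by at most $\xi$. □

### 4.3. The Algorithm

Set $\xi=\varepsilon/(4m^2)$. Let $g(j)\in\{0,\dots,m\}$ be the number of nodes not exceeding the frequency $N_{j1}/(N_{j1}+N_{j2})$.

At *cut* $g$, a *prefix* is a vector $a=(z_1,\dots,z_g)$ and a *suffix* is a vector $b=(z_{g+1},\dots,z_m)$. Their totals $|a|$ and $|b|$ are at most $\ell$. Write
$$F_j(a)=\sum_{i\le g}z_iK_j(u_i),\qquad F_j(b)=\sum_{i>g}z_iK_j(u_i).$$
Two prefixes are *close* if they have the same total and their values $F_j$ agree within a factor $1+\xi$ for every $j$ with $g(j)\ge g$. Closeness of suffixes is defined in the same way, using the states with $g(j)\le g$.

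Let $\mathcal A_0$ contain the empty prefix. To form $\mathcal A_g$, go through all extensions $(a,i)$ with $a\in\mathcal A_{g-1}$ and $|a|+i\le\ell$. Keep an extension unless it is close to one already kept. Let $\mathrm{next}_g(a,i)$ be a fixed member of $\mathcal A_g$ close to $(a,i)$. Symmetrically, starting from the empty suffix at cut $m$, form sets $\mathcal B_g$ and maps $\mathrm{prev}_g(i,b)\in\mathcal B_{g-1}$ for $b\in\mathcal B_g$.

Now build a graph with layers $0,\dots,m$.

- The vertices of layer $g$ are the pairs $(a,b)\in\mathcal A_g\times\mathcal B_g$ with $|a|+|b|=\ell$. Such a vertex has weight $\prod_{j:g(j)=g}(F_j(a)+F_j(b))$.
- An edge labeled $i$ joins $(a,b)$ in layer $g-1$ to $(a',b')$ in layer $g$ if $a'=\mathrm{next}_g(a,i)$ and $b=\mathrm{prev}_g(i,b')$. It has weight $\varphi_g(i)$.

The weight of a path is $C$ times the product of its vertex and edge weights. The algorithm returns the total weight of the paths from layer 0 to layer $m$, computed by dynamic programming.

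**Proof of Theorem 3.1:** Group the nonzero members of $\mathcal A_g$ by their total and their last occupied node $u$. Every state with $g(j)\ge g$ has frequency at least $u$. Since no two members are close, each group has at most one member in each class of Lemma 4.1. Thus $|\mathcal A_g|\le2^{O(\log^3(m\ell/\varepsilon))}$. The reflection $\theta\mapsto1-\theta$ gives the same bound for $\mathcal B_g$, and the running time follows.

The labels along a path form a vector $z$ with total $\ell$. Conversely, such a vector determines prefixes $a_0,\dots,a_m$ by the forward maps and suffixes $b_m,\dots,b_0$ by the backward maps. So it labels exactly one path.

Adding the same nonnegative number to two quantities does not move their ratio away from 1. By induction, $F_j(a_g)$ is therefore within a factor $(1+\xi)^g$ of $\sum_{i\le g}z_iK_j(u_i)$ whenever $g(j)\ge g$. Likewise, $F_j(b_g)$ is within a factor $(1+\xi)^{m-g}$ of $\sum_{i>g}z_iK_j(u_i)$ whenever $g(j)\le g$. Both statements apply at $g=g(j)$. Hence the weight of the path is within a factor $(1+\xi)^{mq}\le e^{\varepsilon/4}$ of $w(z)$. Including the rounding in Section 4.1, the factor is at most $e^{\varepsilon/3}$.

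To sample, draw a path with probability proportional to its weight. Arrange the resulting $\ell$ node values in uniformly random order as $\lambda_1,\dots,\lambda_\ell$. Then independently set $L(j)=h$ with probability proportional to $K_j(\lambda_h)$. Each outcome has its posterior probability under the quadrature prior, up to a factor $e^{\pm2\varepsilon/3}$. Under that prior the posterior of $L$ is the true one. The remaining error $\varepsilon/3$ allows the draws to be made with fair bits. □

### 4.4. Dirichlet Process Mixtures

In the model of Berry and Christensen (1979), the parameters of the states are independent draws from a random distribution $G$. This distribution is a Dirichlet process with concentration $\gamma$ and a Beta base distribution.

**Corollary 4.2** *For fixed rational hyperparameters, the marginal likelihood of this model can be computed deterministically within a factor $e^{\pm\varepsilon}$ in time $2^{O(\log^3(m/\varepsilon))}$.*

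**Proof:** The marginal likelihood depends on the base distribution only through its first $m$ moments, so we may replace the base by the quadrature rule. A given assignment of states to nodes, with $n_g$ states at $u_g$, then has prior probability
$$P(n)=\prod_g(\gamma\pi_g)^{(n_g)}\big/\gamma^{(|n|)},$$
where $a^{(i)}$ is the rising factorial.

Compare this with drawing $\lambda_1,\dots,\lambda_\ell$ from $G$ and using a uniform partition $L$. That model has the form (2), with $\varphi_g(i)=(\gamma\pi_g)^{(i)}/i!$ and $C=\ell!/(\gamma^{(\ell)}\ell^q)$, so the algorithm applies to it.

If $L$ is injective, the assignment has conditional probability $P(n)$. This happens with probability at least $1-q^2/\ell$. The map $L$ takes exactly $q-t$ values with probability at most $(q^2/\ell)^t$. In that case the conditional probability is 0 or $P(n')$, where $n'\le n$ has total $q-t$ and the same support as $n$. Such an $n'$ satisfies $P(n')\le(\gamma+q)^tP(n)$.

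The ratio of the two marginal likelihoods therefore lies between $1-q^2/\ell$ and $\sum_{t\ge0}(q^2(\gamma+q)/\ell)^t$. Take $\ell=\lceil4q^2(\gamma+q)/\varepsilon\rceil$ and run the algorithm with accuracy $\varepsilon/2$. □

## 5. Encoding Equations in Data

Both inapproximability results pass through the following problem.

**Definition 5.1** *A* Gaussian system *consists of a finite set $U\subset\mathbb R^{r-1}$, unknowns $v_u\in\{0,1\}$ for $u\in U$, and equations indexed by $e$,*
$$\sum_{u\in U}\omega_e\exp(-\kappa_e\|u-c_e\|^2)\,v_u=b_e,\qquad\omega_e,\kappa_e>0.$$
*It has* magnitude $M$ *if $M$ bounds the numbers of points and equations, the reciprocals of the distances between points, and all of $\|u\|,\|c_e\|,\omega_e,\kappa_e,|b_e|$. We write $Q(v)$ for the sum of squared residuals.*

Throughout this section, $o(1)$ refers to $M\to\infty$. The parameters are needed only to $O(\log M)$ bits, since such rounding changes $Q$ by $o(1)$. Let $Q_J$ be the minimum of $Q(v)$ subject to $\sum_uv_u=J$.

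**Lemma 5.1** *Fix $r\ge2$. Given a Gaussian system of magnitude $M$ and $0\le J\le|U|$, one can construct in time $M^{O(1)}$ an instance of the standard model, with $\ell\le m\le M^{O(1)}$, such that:*

*(a) a crude estimate yields $Q_J$ up to $o(1)$;*

*(b) a posterior sample yields, with probability $1-o(1)$, a vector $v$ with $Q(v)\le Q_J+o(1)$.*

*Both conversions take time $M^{O(1)}$.*

**Proof:** We choose integers $1/\eta,\ n_0,\ Z,\ W,\ 1/\rho,\ n,\ 1/\rho',\ T$ in this order. Each is bounded by a power of $M$ and is sufficiently large in terms of the earlier choices. We take $n$ divisible by $n_0$.

*Step 1: Gaussians as multinomial likelihoods.* Identify $\mathbb R^{r-1}$ isometrically with the hyperplane $\sum_kt_k=0$ in $\mathbb R^r$, and put $\theta(t)=(\mathbf 1+\eta t)/r$. For equation $e$ define counts and a normalized likelihood by
$$a_{ek}=\lfloor2\kappa_e\eta^{-2}(1+\eta c_{ek})\rfloor,\qquad K_e(\theta)=\prod_k\bigl(\theta_k/\theta_k(c_e)\bigr)^{a_{ek}}.$$
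Expanding the logarithms to second order gives, for $u\in U$,
$$\ln K_e(\theta(u))=-\kappa_e\|u-c_e\|^2+O(\eta M^4).$$
Round $\theta(u)$ to a probability vector $\bar u$ with denominator $n_0$. With $Y_e=\sum_uK_e(\bar u)v_u$, we have $Q(v)=\sum_e(\omega_eY_e-b_e)^2+o(1)$, uniformly in $v$.

*Step 2: Squares from logarithms.* Put $s_e=\sum_uK_e(\bar u)$ and $w_e=\lceil2Z^2s_e^2\omega_e^2\rceil$. Since $0\le Y_e\le s_e\le 2M$,
$$w_e\ln(Zs_e+Y_e)=w_e\ln(Zs_e)+\frac{w_eY_e}{Zs_e}-\omega_e^2Y_e^2+O(M^4/Z).$$
Summed over $e$, this is $-Q(v)+o(1)$ plus an affine function of $v$ with polynomially bounded coefficients.

For Boolean $v_u$ we have $\ln(Z+v_u)=\ln Z+v_u\ln(1+1/Z)$. So by adding terms $w_u\ln(Z+v_u)$, with polynomially bounded integers $w_u\ge0$, we can make all the linear coefficients equal up to $1/Z$. On the set $\sum_uv_u=J$ this gives
$$\Psi(v):=\sum_ew_e\ln(Zs_e+Y_e)+\sum_uw_u\ln(Z+v_u)=c_0-Q(v)+o(1),\tag{3}$$
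where $c_0$ is computable and polynomially bounded.

*Step 3: Holding the levels in place.* Let $\ell=Z|U|+J$. Create $w_e$ states with counts $(a_{ek})_k$ for each $e$, and $w_u+W$ states with counts $n\bar u$ for each $u$. By Pinsker's inequality, the normalized likelihood of a state of the second kind satisfies
$$P_u(\theta):=\prod_k(\theta_k/\bar u_k)^{n\bar u_k}\le\exp(-n\|\theta-\bar u\|_1^2/2).$$
Up to a known constant, the logarithm of the last integrand in (1) is
$$\Phi(\lambda)=\sum_ew_e\ln\sum_hK_e(\lambda_h)+\sum_u(w_u+W)\ln\sum_hP_u(\lambda_h).$$

Let $z_u$ count the $\lambda_h$ within $\ell_1$-distance $\rho$ of $\bar u$. These balls are disjoint, and $\sum_hP_u(\lambda_h)\le z_u+\ell e^{-n\rho^2/2}$. Call $\lambda$ *regular* if $z_u=Z+v_u$ for a Boolean vector $v$ with sum $J$. Put
$$S=J\ln(Z+1)+(|U|-J)\ln Z,\qquad\Phi^*=WS+c_0-Q_J.$$

Among positive integer vectors with total at most $\ell$, the regular count vectors maximize $\sum_u\ln z_u$, with value $S$. Any other vector gains at least $\ell^{-2}$ by adding a unit or by moving a unit from a largest entry to a smallest. For large $n$, every irregular $\lambda$ therefore satisfies
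$$\sum_u\ln\sum_hP_u(\lambda_h)\le S-\tfrac12\ell^{-2}.$$
This also holds when some $z_u=0$, since the corresponding term is then at most $\ln\ell-n\rho^2/2$.

We have $\ln K_e\le\ln(2r)\sum_ka_{ek}$ and $P_u\le1$. So the terms of $\Phi$ not multiplied by $W$ have a polynomial upper bound independent of $W$ and $n$. For large $W$ it follows that $\Phi(\lambda)\le\Phi^*-1$ for every irregular $\lambda$.

For regular $\lambda$, every $\lambda_h$ is within $\rho$ of some $\bar u$. There $\ln K_e$ is Lipschitz with constant $O(\sum_ka_{ek})$. Hence
$$\Phi(\lambda)\le WS+\Psi(v)+o(1)=\Phi^*-(Q(v)-Q_J)+o(1).\tag{4}$$
If all these distances are at most $\rho'$, then equality holds in (4) up to $o(1)$. Thus $\Phi\le\Phi^*+o(1)$ everywhere, and $\Phi\ge\Phi^*-o(1)$ on a set of prior probability $V\ge(\rho')^{O(\ell)}$.

*Step 4: Amplification.* Replace every state by $T$ copies, keeping $\ell$ fixed. The number of records grows from $m_0$ to $m=Tm_0$, and $p(\mathbf y\mid\mathbf x)=c_1^T\,\mathbb E e^{T\Phi}$ for a known $c_1$. Choose $T$ so that $T^{-1}\ln(1/V)$ and $m_0T^{-\delta}$ are $o(1)$. Then
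$$T^{-1}\ln p(\mathbf y\mid\mathbf x)=\ln c_1+\Phi^*+o(1),\qquad m^{1-\delta}/T=o(1).$$
This proves (a).

Given a posterior sample $L$, draw $\lambda$ from its conditional Dirichlet distributions. Its marginal density is proportional to $e^{T\Phi}$. The same bounds show that $\Phi(\lambda)\ge\Phi^*-o(1)$ with probability $1-o(1)$. Such a $\lambda$ is regular, and (4) gives $Q(v)\le Q_J+o(1)$. We recover $v$ by assigning each $\lambda_h$ to the nearest $\bar u$, for which $O(\log M)$ bits of precision suffice. □

**Corollary 5.2** *With an oracle for crude estimates, one can distinguish $\min Q\le1/100$ from $\min Q\ge1/5$ in time $M^{O(1)}$. With an oracle for crude samples, one can do so with bounded one-sided error.*

**Proof:** Apply Lemma 5.1 for every $J$. In the sampling case, accept only if some returned vector has $Q(v)<1/10$. □

**Proof of Theorem 3.3:** Positive 1-in-3-SAT is NP-complete even when the variable–clause incidence graph is planar and cubic (Moore & Robson, 2001). In polynomial time, draw this graph with vertices at lattice points and edges as internally disjoint lattice paths of polynomial length (Tamassia & Tollis, 1989). Scale the drawing by 2 and place it in a plane of $\mathbb R^{r-1}$. Let $U$ contain all lattice points on the drawing except the clause vertices.

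For every unit segment of the drawing with both ends in $U$, require its two unknowns to sum to 1. For every clause vertex, require the unknowns at its three neighbors to sum to 1. All paths have even length, so the three paths from a variable present the same value to their clauses. The requirements can thus be met exactly when the formula is satisfiable.

Implement each requirement by a Gaussian with $\kappa=3\ln|U|$, centered at the midpoint of the segment or at the clause vertex. Scale it to equal 1 at the intended points. Every other point of $U$ has squared distance larger by at least 1, and so has coefficient at most $|U|^{-3}$. The system has polynomial magnitude. Its minimum is $o(1)$ for a satisfiable formula and at least $1-o(1)$ otherwise. Apply Corollary 5.2. □

## 6. The Lower Bound for a Binary Response

For $r=2$ the points must lie on a line. We carry out $k$ computations along the same line, at $k$ different length scales, each transporting about $k^2\log k$ bits. The difficulty is that every equation involves every point. Vanishing moments will hide the fine scales from the coarse ones. Explicit cancellation will hide the coarse scales from the fine ones.

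### 6.1. Signed Amplitudes

Cancellation requires coefficients of both signs. A *slope system* has distinct *sites* $t\in\mathbb R$, real *amplitudes* $A_t\ne0$, Boolean unknowns $v_t$, and equations
$$\sum_tA_tf_e(t)v_t=b_e,\qquad f_e(t)=\omega_e(t-c_e)e^{-\kappa_e(t-c_e)^2}.$$
Here $\omega_e$ may have either sign. Magnitude is defined as before, with $|\omega_e|$, $1/\kappa_e$, $|A_t|$ and $1/|A_t|$ also bounded by $M$.

**Lemma 6.1** *A slope system of magnitude $M$ can be converted in time $M^{O(1)}$ into a Gaussian system on the line, of magnitude $M^{O(1)}$, so that $\min\{1/2,\min Q\}$ changes by $o(1)$.*

**Proof:** Let $\eta$ be a sufficiently small inverse power of $M$. Replace site $t$ by the two points $t$ and $t+\eta A_t$, with unknowns $\bar v_t$ and $v_t$ respectively. Add an equation with center $t$, $\kappa=M^3$ and $\omega=b=1$. Its residual is $\bar v_t+v_t-1+o(1/M)$. So $Q\ge1-o(1)$ unless $\bar v_t=1-v_t$ for all $t$.

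Write $f_e=G_e'$, where $G_e$ is a multiple of a Gaussian. Replace equation $e$ by
$$\eta^{-1}\sum_t\bigl(G_e(t)\bar v_t+G_e(t+\eta A_t)v_t\bigr)=b_e+\eta^{-1}\sum_tG_e(t),$$
changing the sign of both sides if necessary. When $\bar v=1-v$, Taylor's theorem shows that the old and new residuals differ by at most $\eta M^{O(1)}=o(1/M)$. □

### 6.2. Blocks

From now on $k$ is a sufficiently large integer. Put
$$H=k^6,\qquad d=16k,\qquad g(t)=e^{-\beta t^2},\qquad\phi(t)=t\,g(t),$$
where $k^{-12}\le\beta\le k^{-10}$. For a finite sequence $\mu$, write $(\phi*\mu)(c)=\sum_i\mu_i\phi(c-i)$. A *run* is a set of $k$ consecutive integers.

The next lemma gives short sequences that annihilate low-degree polynomials but have prescribed responses to translates of $\phi$.

**Lemma 6.2** *There is an absolute integer constant $C_1\ge17$ such that the following holds with $D=C_1k$. Let $\mathcal C\subset[-2H,2H]$ be one run, or two runs at distance at least $H$. Let real targets satisfy $|\tau_c|\le k^{-2D}g(c)$ for $c\in\mathcal C$. Then one can construct $\mu_0,\dots,\mu_D$ such that*

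*(a) $\sum_i|\mu_i|\le1$, and $|\mu_i|\ge2^{-D-2}$ for all $i$;*

*(b) $\sum_i\mu_iP(i)=0$ for every polynomial $P$ of degree less than $d$;*

*(c) $(\phi*\mu)(c)=\tau_c$ for all $c\in\mathcal C$.*

**Proof:** Let $\nabla\psi(t)=\psi(t)-\psi(t-1)$. This operator commutes with convolution. We first show that arbitrary targets $\tau'_c$ can be met by a sequence $\rho=\nabla^d\nu$, supported in $\{0,\dots,C_0k\}$, with
$$\|\rho\|_1\le k^{C_0k}\max_c|\tau'_c|/g(c).\tag{5}$$
Here $C_0\ge16$ is an absolute integer constant. Every sequence of the form $\nabla^d\nu$ satisfies (b).

Extend each run by the $d$ preceding integers, obtaining a set $\mathcal C'$ of at most $34k$ points. Let $\psi$ be zero at the added points, and on each run let it be the $d$-fold partial sum of $\tau'$. Then $\nabla^d\psi=\tau'$ on $\mathcal C$. Since $g$ varies by a factor less than 2 on a run,
$$\max_{\mathcal C'}|\psi|/g\le2k^d\max_{\mathcal C}|\tau'|/g.$$
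It suffices to solve $\phi*\nu=\psi$ on $\mathcal C'$.

Put $\zeta_c=e^{2\beta c}$ and $P(\zeta)=\sum_i\nu_ig(i)\zeta^i$. Then
$$(\phi*\nu)(c)=g(c)\bigl(cP(\zeta_c)-\zeta_cP'(\zeta_c)\bigr).$$
Let $E_c$ be the Lagrange basis polynomials for the nodes $\zeta_c$, $c\in\mathcal C'$, and take
$$P(\zeta)=-\sum_{c\in\mathcal C'}\frac{\psi(c)}{\zeta_c\,g(c)}\,(\zeta-\zeta_c)E_c(\zeta)^2.$$
This polynomial vanishes at each node and has the required derivative there. Its degree is less than $68k$. The nodes lie in $[1/2,2]$ and are at least $k^{-12}$ apart, so the coefficients of $E_c$ are bounded by $k^{O(k)}$. Also $g(i)\ge1/2$ for $0\le i\le68k$, and $\nabla^d$ increases the $\ell_1$-norm by at most $2^d$. This proves (5).

Now set $C_1=C_0+1$ and $\sigma_i=(-1)^i\binom Di$. The sequence $\sigma$ satisfies (b), and $\phi*\sigma=\nabla^D\phi$. For $c\in\mathcal C$ and complex $t$ with $|t-c|\le2k^3$, we have $|\phi(t)|\le6Hg(c)$. Cauchy's estimate with radius $k^3$ gives
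$$|(\phi*\sigma)(c)|\le\max_{[c-D,c]}|\phi^{(D)}|\le6H\,D!\,k^{-3D}g(c)\le k^{-D}g(c).$$
Apply (5) to $\tau'=2^{D+1}\tau-\phi*\sigma$. It yields $\|\rho\|_1\le2k^{C_0k-D}\le1/2$. Then $\mu=2^{-D-1}(\sigma+\rho)$ has all three properties. □

A *block* consists of $D+1$ equally spaced sites whose amplitudes form such a sequence. Its *effect* on a function $f$ is $\sum_tA_tf(t)$, summed over its sites. An assignment makes a block *coherent* if all its unknowns have the same value.

### 6.3. The Construction

Let $B=k\lfloor\log_2k\rfloor$. Take a positive 1-in-3-SAT formula with $n\le k^2B$ variables and at most $k^2B$ clauses. Divide the clauses into $k^2$ groups of at most $B$, and use one base-4 digit for each clause of a group. No carries occur, so the formula is equivalent to
$$\sum_{i=1}^na_{isj}v_i=b_{sj}\qquad(1\le s,j\le k),\tag{6}$$
with nonnegative integers satisfying $\sum_ia_{isj}<4^B$ and $b_{sj}<4^B$.

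Set
$$R=4Hk^{2C_1},\qquad\Lambda=R^k=(4H)^kk^{2D},\qquad\beta=\frac{2\ln\Lambda}{H^2}.$$
Then $\ln\Lambda=\Theta(k\log k)$, and $\beta$ is in the range required above. As $\beta Hk^4=o(1)$,
$$g(iH+w)=(1+o(1))\Lambda^{-2i^2}\qquad\text{for } |i|\le2,\ |w|\le2k^4.\tag{7}$$

Scale 0 consists of *input sites* at $1,\dots,n$, with amplitude 1 and unknowns $v_1,\dots,v_n$. We add scales $s=1,\dots,k$ in turn, and describe scale $s$ in coordinates multiplied by $R^s$. Its sites will be integers in $(0,(n+1)R^s)$. In these coordinates, the *older* sites, those of scales below $s$, lie at multiples of $R$.

Divide $[0,(n+1)R^s]$ into closed *cells* of length $2H$. Since $4H$ divides $R$, a cell contains at most one older site, and that site is an endpoint. A cell with midpoint $c$ has $k$ *links*, the functions
$$f_j(t)=\Lambda^3\phi(c+j-t),\qquad j=1,\dots,k.$$
By (7), $\Lambda\le|f_j|\le2H\Lambda$ at the endpoints of the cell. We add two kinds of blocks, both with unit spacing.

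**Registers.** At every point $e$ where two cells meet, place $2kB$ blocks in $[e+2,e+k^4]$, with an empty position between successive blocks. Index them by $(j,l)$, where $1\le j\le k$ and $0\le l<2B$. Block $(j,l)$ has effect $2^l$ on link $j$ of the left cell and effect $-2^l$ on link $j$ of the right cell. Its effect on the other links of these two cells is 0. When coherent, the blocks are the binary digits of $k$ integers in $[0,4^B)$.

**Shields.** If a cell contains an older site $t$, place one block starting at the midpoint of the cell. Its effect on link $j$ of that cell is $-A_tf_j(t)-a_j$. Here $a_j=a_{isj}$ if $t$ is input site $i$ and is the left endpoint of the cell. Otherwise $a_j=0$.

These blocks exist by Lemma 6.2 and (7). A register block can have arbitrary effects of size up to $\frac12k^{-2D}\Lambda\ge4^B$. A shield can have arbitrary effects of size up to $\frac12k^{-2D}\Lambda^3\ge2H\Lambda+4^B$. No new site is a cell endpoint, so all sites are distinct.

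Scale $s$ has two kinds of equations. In both, the sum $\sum_tA_tf(t)v_t$ runs over the sites of *all* scales.

**Link equations.** There is one for each link. The right-hand side is 0, except that it is $-b_{sj}$ for link $j$ of the last cell.

**Tie equations.** There is one for each site $t$ of a block except its last. Let $A_-,A_0,A_+$ be the amplitudes at $t-1,t,t+1$, with $A_-=0$ if $t$ is the first site. The right-hand side is 0, and the function is
$$f(t+w)=A_+^{-1}(w+\epsilon)\Lambda^{5-5(w+\epsilon)^2},\qquad\epsilon=\Lambda^{-5}\,\frac{A_--A_+}{A_0}.$$

In the original coordinates, the sites are distinct multiples of $1/\Lambda$ in $(0,n+1)$. There are at most $(n+1)\Lambda$ sites and at most $\Lambda^2$ equations. All amplitudes have absolute value in $[2^{-D-2},1]$. The result is a slope system of magnitude $\Lambda^{O(1)}$. The explicit formulas above compute it to the required precision in time $\Lambda^{O(1)}$.

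### 6.4. Correctness

Define the *ideal residual* of a tie, with the evident notation for the three unknowns, as
$$(v_+-v_0)-\frac{A_-}{A_+}(v_--v_0).\tag{8}$$
When the blocks of scale $s$ are coherent, define the ideal residual of link $j$ of a cell as
$$X_j^{\rm right}-X_j^{\rm left}+A_tf_j(t)(v_t-v')-a_jv'.\tag{9}$$
Here $X_j^{\rm left}$ and $X_j^{\rm right}$ are the integers stored at the endpoints, and $v'$ is the value of the shield. We take $X_j^{\rm left}=0$ in the first cell and $X_j^{\rm right}=b_{sj}$ in the last. The final two terms are absent if the cell contains no older site.

**Lemma 6.3** *Suppose that all blocks of scales greater than $s$ are coherent. Then the residual of every tie of scale $s$ is within $\Lambda^{-2}$ of (8). If the blocks of scale $s$ are also coherent, the residual of every link of scale $s$ is within $\Lambda^{-2}$ of (9).*

**Proof:** Use the coordinates of scale $s$, and let $f$ be the function of the equation. There are fewer than $\Lambda^2$ sites. It is therefore enough to show that each finer block, and each site of scale at most $s$, contributes an error of at most $\Lambda^{-4}$. Note that $2^D$, $H$ and $\ln\Lambda$ are all $\Lambda^{o(1)}$.

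*Finer blocks.* On the strip $|\operatorname{Im}t|\le1$ we have $|f|\le\Lambda^4$ for a link and $|f|\le\Lambda^{11}$ for a tie. Hence $|f^{(d)}|/d!\le\Lambda^{11}$ on the real line. A finer block has diameter at most $D/R$. By parts (a) and (b) of Lemma 6.2 and Taylor's theorem, its effect is at most
$$\Lambda^{11}(D/R)^{16k}=\Lambda^{-5}D^{16k}\le\Lambda^{-4}$$
in absolute value. Being coherent, it contributes either this effect or nothing.

*Other sites, for a tie at $t$.* These sites are integers. Since $|\epsilon|\le2^{D+2}\Lambda^{-5}$,
$$A_+f(t\pm1)=\pm1+O(|\epsilon|\ln\Lambda),\qquad A_+f(t)=\frac{A_--A_+}{A_0}+O(|\epsilon|\ln\Lambda).$$
So the sites at $t-1,t,t+1$ give (8) with error at most $\Lambda^{-5+o(1)}$. At every other integer, $|f|\le\Lambda^{-15+o(1)}$.

*Other sites, for a link.* The two registers, the older site and the shield give exactly (9). All remaining sites of scale at most $s$ are at distance at least $2H-2k^4$ from the center $c+j$. Since $|\phi|$ decreases beyond $H$, (7) gives $|f|\le4H\Lambda^{3-8}\le\Lambda^{-4}$ at these sites. □

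**Lemma 6.4** *If (6) has a Boolean solution, the slope system has $\min Q\le\Lambda^{-2}$. Otherwise it has $\min Q\ge1/4$.*

**Proof:** Suppose that (6) has a solution, and assign it to the input sites. For $s=1,\dots,k$ in turn, give each shield the value of its older site. Let each register store the sums $\sum_ia_{isj}v_i$ over the input sites strictly to the left of its endpoint. All blocks are coherent and all ideal residuals vanish. By Lemma 6.3, $Q\le\Lambda^2\cdot\Lambda^{-4}$.

Conversely, suppose that $Q(v)<1/4$, so that every residual has absolute value below $1/2$. We show by downward induction on $s$ that all blocks are coherent. Assume this for the scales above $s$, which is vacuous when $s=k$. By Lemma 6.3, each expression (8) of scale $s$ has absolute value below 1. At the first site of a block it equals $v_+-v_0$, so $v_+=v_0$. The second term of (8) then vanishes at the next site, and the argument continues along the block.

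By Lemma 6.3 again, every expression (9) has absolute value below 1. At an older site,
$$|A_tf_j(t)|\ge2^{-D-2}\Lambda>2\cdot4^B+1,$$
while the other terms of (9) total less than $2\cdot4^B$ in absolute value. Hence $v'=v_t$. Now (9) is an integer, and so it is zero. Summing (9) over the cells of scale $s$ gives $b_{sj}-\sum_ia_{isj}v_i=0$, which is (6). □

**Proof of Theorem 3.2:** Given a positive 1-in-3-SAT formula with at most $N$ variables and $N$ clauses, take the least $k$ with $k^2B\ge N$. Then $N=\Theta(k^3\log k)$. By Lemmas 6.1 and 6.4 and Corollary 5.2, the formula can be decided in time $2^{O(k\log k)}$ using crude estimates, or crude samples, for instances with
$$r=2,\qquad \ell\le m\le2^{O(k\log k)}.$$
For these instances $\log^3m/(\log\log m)^2=O(k^3\log k)=O(N)$. An algorithm with the stated running time would therefore decide the formula in time $2^{o(N)}$. For a randomized estimator, first reduce its failure probability by taking the median of repeated runs. □

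## 7. Exact Evaluation

The exact value contains arithmetic information that approximation discards. We recover it from the denominators in (1).

**Proof of Theorem 3.4:** An instance of numerical three-dimensional matching consists of three lists of $\ell$ positive integers with total $\ell t$. A solution divides the entries into triples, each with one entry from each list and with sum $t$. Counting solutions is #P-hard even if the numbers are polynomially bounded and the first list has distinct entries (Bosboom et al., 2020, Theorem 2.4). Distinguishing equal entries and labeling the triples multiplies the count by a known factor. Let $S\le\ell^{3\ell}$ be the labeled count.

Take a prime $P>8t$. Add $P-1-4t$, $2t$ and $t$ to the entries of the first, second and third list, respectively. Consider a division of the new numbers into $\ell$ labeled groups, each with sum $P-1$. No group can contain two entries of the first list, so each contains exactly one. The same reasoning then applies to the second list and to the third. Hence there are exactly $S$ such divisions.

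For each new number, create a state with that many records, all having $y=1$. If $M_h$ is the number of records assigned to level $h$, then (1) gives
$$P^\ell\ell^q\,p(\mathbf y\mid\mathbf x)=\sum_L\frac{P^\ell}{\prod_h(M_h+1)},\qquad\sum_h(M_h+1)=\ell P.$$
As $P>2$, the exponent of $P$ in a positive integer $a$ is at most $a/P$, with equality only for $a=P$. So a term equals 1 if every $M_h=P-1$. Every other term, in lowest terms, has numerator divisible by $P$. The sum is therefore congruent to $S$ modulo $P$.

Polynomially many primes of polynomial size determine $S$ by the Chinese remainder theorem. □

## 8. Discussion

For a binary response, averaging over partitions can be done with a guaranteed error in quasi-polynomial time, however the records are spread over the states. Under ETH, the exponent of our running time is optimal up to a factor $O((\log\log m)^2)$. The lower bound also limits Monte Carlo methods. Under randomized ETH, no Markov chain with polynomial-time initialization and transitions mixes to the posterior in polynomial time on all data sets.

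The results separate averaging from optimization, although the algorithms of Koivisto and Sood (2005) handle both at the same cost. For binary $y$, a most probable partition can be found in polynomial time by a known argument (Chakravarty et al., 1985; see also Dahl, 2009). The log marginal likelihood of a level is convex in its counts. Some optimal partition therefore consists of intervals in the order of the observed frequencies, and dynamic programming finds it.

Our results are asymptotic, and we report no experiments. The constants obtained from Lemma 4.1 are large. The algorithm does not construct the classes of that lemma, however. It keeps only the prefixes that the given data distinguish, so its cost on typical tables deserves study.

Three questions remain open. The first is to close the $(\log\log m)^2$ gap. The second is whether Corollary 4.2 is optimal, since our reduction relies on the equal prior weights of the levels. The third concerns the state-dependent and monotone priors of Koivisto and Sood (2005), for which the levels are not exchangeable and representation (2) is unavailable.
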